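# Sharp limits to the gain from relaxation in one sweep of ART and SSOR

Claude

*Autonomous unpublished manuscript*

**Summary.** Let $c(\omega)$ be the norm, on the row space, of the ART iteration matrix for $m\ge2$ rows (or blocks of rows) and a relaxation parameter $\omega\in(0,2)$. Elsner, Koltracht and Lancaster observed that $\omega=1$ minimizes $c$ when $m=2$. We prove that in general
$$1-c(\omega)^2\le \frac{1-c(1)^2}{\sin(\pi/m)},$$
and that the constant is best possible. For $m\ge3$, the parameters that minimize $c$ for some finite-dimensional system are exactly those with $|\omega-1|<\tan(\frac\pi4-\frac\pi{2m})$. If each row has its own parameter in $(0,2)$, the best constant is $m-1$. Sharp bounds follow for the spectral radius of symmetric SOR on positive definite matrices with $m$ blocks or colours.

*Subject classification.* AMS 65F10, 15A60, 47A30

## 1 Introduction

We consider the Algebraic Reconstruction Technique (ART), or relaxed Kaczmarz method, for a real linear system $Rx=f$. Let $R$ have nonzero rows $r_1^T,\dots,r_m^T$, where $m\ge2$, and let $P_j$ be the orthogonal projector onto the span of $r_j$. Whether or not the system is consistent, a sweep with parameter $\omega\in(0,2)$ is an affine map with linear part
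$$A(\omega)=(I-\omega P_m)\cdots(I-\omega P_1).\tag{1.1}$$
Except in Section 4, we also allow $R$ to consist of $m$ blocks of rows $R_j$, with $P_j$ projecting onto $\operatorname{Im}R_j^T$.

The matrix $A(\omega)$ is the identity on $\operatorname{Ker}R$ and leaves $V=\operatorname{Im}R^T$ invariant. Let $c(\omega)$ be the euclidean norm of its restriction to $V$, and $\gamma(\omega)$ the spectral radius of that restriction. The first measures the progress guaranteed in one sweep, and the second the asymptotic rate.

Elsner, Koltracht and Lancaster [EKL, Section 3(e)] use the case $m=2$ to separate these quantities. They note that
$$c(\omega)\ge c(1)\qquad(m=2,\ 0<\omega<2),\tag{1.2}$$
although $\gamma$ can be reduced by relaxation. Our purpose is to find what replaces (1.2) for arbitrary $m$. How much can relaxation reduce the norm, and how far from $1$ can the best parameter be?

The same questions arise for symmetric successive overrelaxation (SSOR), whose spectral radius is $c(\omega)^2$. In that setting (1.2) corresponds to the classical fact that relaxation is of no use with a red-black ordering (see [DM] and [Y, Chapter 15]). Habetler and Wachspress [HW] characterize the best SSOR parameter for a given matrix, but do so implicitly, through the dominant eigenvector.

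Most general results on $c$ are upper bounds. They are expressed through angles between subspaces ([SSW], [NN]) or through spectral data ([O], [OZ], [YD]). For $\omega=1$, Feshchenko [F] finds the worst case to first order for ill-conditioned systems. Xu and Zikatanov [XZ] give an exact variational formula for the norm. In the opposite direction, an inequality of Gao [G] bounds $c(1)$ from below. We know of no earlier sharp comparison of $c(\omega)$ with $c(1)$ for any $m\ge3$.

Our answer involves the Poisson kernel. Throughout, we write
$$\Phi(t,\vartheta)=\frac{1-t^2}{1-2t\cos\vartheta+t^2},\qquad \theta=\frac\pi m,\qquad \varphi(t)=\Phi(t,\theta),\tag{1.3}$$
$$\tau=\tan\Big(\frac\pi4-\frac\pi{2m}\Big),\qquad \omega_\pm=1\pm\tau.\tag{1.4}$$
The function $\varphi$ increases on $(-1,\tau]$ and decreases on $[\tau,1)$, with $\varphi(0)=1$ and $\varphi(\tau)=1/\sin\theta$.

We first prove a monotonicity theorem for all the singular values of $A(\omega)$ on $V$. For the norm it gives
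$$\varphi(-|1-\omega|)\ \le\ \frac{1-c(\omega)^2}{1-c(1)^2}\ \le\ \frac1{\sin(\pi/m)},\qquad 0<\omega<2,$$
and it confines the minimizers of $c$ to $[\omega_-,\omega_+]$. Section 4 shows that these conclusions cannot be improved. Row-dependent parameters are treated in Section 5, SSOR in Section 6, and Hilbert space in the Appendix. No lower bound is claimed for the spectral radius $\gamma$ of the unsymmetrized sweep.

## 2 Singular values of the iteration matrix

Let $s_1(\omega)\ge s_2(\omega)\ge\cdots$ be the singular values of $A(\omega)$ on $V$, so that $s_1=c$, and put
$$d_k(\omega)=1-s_k(\omega)^2 .$$
We have
$$\|(I-\omega P_j)x\|^2=\|x\|^2-\omega(2-\omega)\|P_jx\|^2,\tag{2.1}$$
and the $P_j$ have no common null vector in $V$ other than $0$. Hence $d_k>0$ on $(0,2)$. Also $s_k>0$ for $\omega\ne1$, since every factor in (1.1) is then invertible.

Three lemmas are needed. The first is the discrete Wirtinger inequality of Fan, Taussky and Todd [FTT], in a form suited to our use.

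**Lemma 1.** *Let $\Omega_0,\dots,\Omega_m$ belong to a real inner product space, with $\Omega_0=\Omega_m=0$. Then*
$$\sin^2\tfrac\theta2\,\sum_{j=1}^m\|\Omega_j+\Omega_{j-1}\|^2\le\cos^2\tfrac\theta2\,\sum_{j=1}^m\|\Omega_j-\Omega_{j-1}\|^2 .$$
*Equality holds for the scalar sequence $\Omega_j=\sin j\theta$.*

*Proof.* On expanding the squares, the assertion becomes
$$\sum\langle\Omega_j,\Omega_{j-1}\rangle\le\cos\theta\sum\|\Omega_j\|^2 .$$
The tridiagonal matrix of order $m-1$ with zero diagonal and off-diagonal entries $\frac12$ has largest eigenvalue $\cos\theta$, with eigenvector $(\sin j\theta)$. Apply this to each coordinate in an orthonormal basis of the span of the $\Omega_j$. □

The second lemma exchanges underrelaxation and overrelaxation. Define
$$U_0=I,\qquad U_j=(I-2P_j)U_{j-1},\qquad \tilde P_j=U_{j-1}^TP_jU_{j-1}.$$
The $U_j$ are orthogonal, and the $\tilde P_j$ are the projectors of the system $\tilde R$ with blocks $R_jU_{j-1}$. We call $\tilde R$ the *reflected system* and mark its quantities with a tilde.

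**Lemma 2.** *The reflected system has row space $V$, and $\tilde d_k(\omega)=d_k(2-\omega)$.*

*Proof.* Since $(I-2P_j)(I-\omega P_j)=I-(2-\omega)P_j$, we have
$$U_j^T(I-\omega P_j)U_{j-1}=I-(2-\omega)\tilde P_j .$$
Multiplying these equations gives $U_m^TA(\omega)=\tilde A(2-\omega)$. Each $U_j$ maps $V$ onto itself, so the rows of $\tilde R$ lie in $V$. They span $V$, because $\tilde A(1)$ has norm less than $1$ there. □

The third lemma is the main step. We follow a right singular vector forward through the sweep and a left singular vector backward, and apply Lemma 1 to their exterior product.

For $|t|<1$ put
$$D(t)=1-2t\cos\theta+t^2,\qquad \mu(t)=\frac{(1+t^2)\cos\theta-2t}{D(t)} .$$
Direct calculation gives
$$\frac{\varphi'(t)}{\varphi(t)}=\frac{2\mu(t)}{1-t^2},\qquad \mu(t)+t=\frac{(1-t^2)(\cos\theta-t)}{D(t)}.\tag{2.2}$$
Since $2\tau/(1+\tau^2)=\cos\theta$, the sign of $\mu(t)$ is that of $\tau-t$, and $0\le\tau\le\cos\theta$.

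**Lemma 3.** *Let $\omega\in(0,2)$, $\omega\neq1$, and $t=1-\omega$. Let $x,w\in V$ be unit vectors with $A(\omega)x=sw$ and $A(\omega)^Tw=sx$, where $s>0$. Put $\dot s=\langle A'(\omega)x,w\rangle$. Then*
$$s\dot s\le\mu(t)\,\frac{1-s^2}{1-t^2}\quad\text{if }t\le\tau,\qquad\qquad s\dot s<0\quad\text{if }t\ge\tau .$$

*Proof.* Define two sequences by
$$x_0=x,\quad x_j=(I-\omega P_j)x_{j-1};\qquad w_m=w,\quad w_{j-1}=(I-\omega P_j)w_j .$$
All these vectors have norm at most $1$. Moreover $x_m=sw$, $w_0=sx$, and $\langle x_j,w_j\rangle=s$ for every $j$. Write
$$x_{j-1}=p_j+u_j,\qquad w_j=q_j+v_j,$$
with $p_j,q_j\in\operatorname{Im}P_j$ and $u_j,v_j\in\operatorname{Ker}P_j$. Then $x_j=tp_j+u_j$ and $w_{j-1}=tq_j+v_j$.

Set $\eta_j=\langle p_j,q_j\rangle$. The product rule and the equation $\langle x_j,w_j\rangle=s$ give
$$\dot s=-\sum\eta_j,\qquad \langle u_j,v_j\rangle=s-t\eta_j.\tag{2.3}$$
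Summing (2.1) along each sequence gives
$$\sum\|p_j\|^2=\sum\|q_j\|^2=\frac{1-s^2}{1-t^2}>0.\tag{2.4}$$

Let $y\wedge z=(yz^T-zy^T)/\sqrt2$. In the Frobenius inner product,
$$\langle y\wedge z,\,y'\wedge z'\rangle=\langle y,y'\rangle\langle z,z'\rangle-\langle y,z'\rangle\langle z,y'\rangle .\tag{2.5}$$
Put $\Omega_j=x_j\wedge w_j$. Since $w_0=sx_0$ and $x_m=sw_m$, we have $\Omega_0=\Omega_m=0$. With
$$\alpha_j=p_j\wedge v_j,\qquad \beta_j=u_j\wedge q_j,\qquad \zeta_j=t\,p_j\wedge q_j+u_j\wedge v_j,$$
we find
$$\Omega_{j-1}=\zeta_j+\alpha_j+t\beta_j,\qquad \Omega_j=\zeta_j+t\alpha_j+\beta_j .\tag{2.6}$$
By (2.5), $\zeta_j$ is orthogonal to both $\alpha_j$ and $\beta_j$.

Let $E=\sum(\|\alpha_j\|^2+\|\beta_j\|^2)$ and $F=\sum\langle\alpha_j,\beta_j\rangle$. Lemma 1 now reads
$$\sin^2\tfrac\theta2\,\Big\{4\sum\|\zeta_j\|^2+(1+t)^2(E+2F)\Big\}\le\cos^2\tfrac\theta2\,(1-t)^2(E-2F).$$
The numbers $(1-t)^2\cos^2\frac\theta2$ and $(1+t)^2\sin^2\frac\theta2$ have sum $D$ and difference $\mu D$. Therefore
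$$F\le\tfrac12\mu E-2D^{-1}\sin^2\tfrac\theta2\,\sum\|\zeta_j\|^2 .$$
By (2.5) and (2.3), $\langle\alpha_j,\beta_j\rangle=-\eta_j(s-t\eta_j)$, so that $F=s\dot s+t\sum\eta_j^2$. We have proved
$$s\dot s\le\tfrac12\mu E-t\sum\eta_j^2-2D^{-1}\sin^2\tfrac\theta2\,\sum\|\zeta_j\|^2.\tag{2.7}$$

Suppose first that $t\le\tau$. Then $\mu\ge0$, and $\mu+t\ge0$ by (2.2). Since $\|w_j\|\le1$,
$$\|\alpha_j\|^2=\|p_j\|^2\|v_j\|^2\le\|p_j\|^2(1-\|q_j\|^2)\le\|p_j\|^2-\eta_j^2 .$$
In the same way $\|\beta_j\|^2\le\|q_j\|^2-\eta_j^2$. From (2.4) and (2.7),
$$s\dot s\le\mu\,\frac{1-s^2}{1-t^2}-(\mu+t)\sum\eta_j^2 ,$$
which gives the first assertion.

Now suppose that $t\ge\tau$. Then $\mu\le0$, and $t>0$ because $\omega\ne1$. All three terms on the right of (2.7) are nonpositive. If $s\dot s\ge0$, it follows that $\eta_j=0$ and $\zeta_j=0$ for all $j$. In particular $\alpha_j\perp\beta_j$.

In that case (2.6) shows that $\Omega_{j-1}=0$ implies $\alpha_j=\beta_j=0$, and hence $\Omega_j=0$. By induction every $\alpha_j$ vanishes. But $\langle u_j,v_j\rangle=s\ne0$, so $v_j\neq0$, and thus $p_j=0$ for all $j$. This contradicts (2.4). □

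**Theorem 1.** *For every system with $m\ge2$ rows or blocks, and every $k$:*

(i) *$d_k$ is strictly increasing on $(0,\omega_-]$, and $d_k(\omega)/\varphi(1-\omega)$ is nondecreasing on $[\omega_-,2)$;*

(ii) *$d_k$ is strictly decreasing on $[\omega_+,2)$, and $d_k(\omega)/\varphi(\omega-1)$ is nonincreasing on $(0,\omega_+]$.*

*If $m\ge3$, the strict monotonicity extends to neighbourhoods of $\omega_-$ and $\omega_+$ that depend on the system.*

*Proof.* By Rellich's theorem [Ka, Chapter II, §6], a symmetric matrix depending analytically on a real parameter has analytic eigenvalues and analytic orthonormal eigenvectors. Apply this to $A(\omega)^TA(\omega)$ on $V$.

Let $s^2$ be one eigenvalue branch, with unit eigenvector $x$, and put $d=1-s^2$. For $\omega\ne1$ take $w=Ax/s$. Then
$$d'=-2\langle A'x,Ax\rangle=-2s\dot s .$$
For such $\omega$, Lemma 3 and (2.2) give $d'>0$ when $\omega\le\omega_-$, and
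$$\frac{d'(\omega)}{d(\omega)}\ge-\frac{\varphi'(1-\omega)}{\varphi(1-\omega)}\qquad\text{when }\omega\ge\omega_- .$$
Thus every branch satisfies (i). If $m\ge3$, then $\omega_-\ne1$, so $d'>0$ also near $\omega_-$.

These monotonicity properties are preserved when the finitely many branches are arranged in order of size. This proves (i) and the assertion about $\omega_-$. The remaining assertions follow from Lemma 2. □

## 3 Consequences of the theorem

(a) *The gain from relaxation.* Comparing $\omega$ with $1$ in Theorem 1 gives, for $0<\omega<2$,
$$\varphi(-|1-\omega|)\ \le\ \frac{d_k(\omega)}{d_k(1)}\ \le\ \varphi\big(\min\{|1-\omega|,\tau\}\big)\ \le\ \frac1{\sin(\pi/m)}.\tag{3.1}$$
For $m=2$ and $k=1$, the upper bound is (1.2). The lower bound limits the harm done by a poor parameter. It also converts any upper estimate for $c(1)$, such as that of [SSW], into one for $c(\omega)$.

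(b) *The best parameter.* Since $c(0)=c(2)=1$, the function $c$ attains its minimum in $(0,2)$. By Theorem 1, every local minimizer satisfies
$$\omega=1\quad(m=2),\qquad\qquad |\omega-1|<\tan\Big(\frac\pi4-\frac\pi{2m}\Big)\quad(m\ge3).\tag{3.2}$$
All the singular values move in the same direction outside this range. Hence (3.2) holds for every orthogonally invariant norm of $A(\omega)|_V$, including the Frobenius norm. Some numerical values are:

| $m$ | 2 | 3 | 4 | 6 | 10 |
|---|---|---|---|---|---|
| $\tau$ | 0 | 0.268 | 0.414 | 0.577 | 0.727 |
| $1/\sin(\pi/m)$ | 1 | 1.155 | 1.414 | 2 | 3.236 |

For large $m$ we have $\omega_-\sim\pi/m$. Underrelaxation beyond this point may still be wanted for inconsistent data (see [CEG], [EKL]), but it increases every singular value of the sweep on $V$.

(c) *A bound for all orderings.* Let $\lambda_1\le\lambda_2\le\cdots$ be the eigenvalues of $\sum P_j$ on $V$. They do not depend on the ordering. For rows of unit length they are the squares of the nonzero singular values of $R$.

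Since $I-A^TA=2\omega\sum P_j+O(\omega^2)$, we have
$$\lim_{\omega\to0}\frac{d_k(\omega)}{\varphi(\omega-1)}=4\lambda_k\cos^2\tfrac\theta2.\tag{3.3}$$
Theorem 1(ii) then gives $d_k(\omega)\le4\lambda_k\cos^2\frac\theta2\,\varphi(\omega-1)$ on $(0,\omega_+]$, and $d_k$ decreases thereafter. Consequently
$$d_k(1)\le4\cos^2\Big(\frac\pi{2m}\Big)\lambda_k,\qquad d_k(\omega)\le2\cot\Big(\frac\pi{2m}\Big)\lambda_k\quad(0<\omega<2).\tag{3.4}$$
Gao's inequality [G], namely $\|x\|^2-\|A(1)x\|^2\le4\sum\|P_jx\|^2$, yields the first bound with the constant $4$.

(d) *Several sweeps.* The matrix $A(\omega)^\ell$ is itself of the form (1.1), with $\ell m$ factors. Taking norms on $V$, we obtain
$$1-\|A(\omega)^\ell\|^2\le\frac{1-\|A(1)^\ell\|^2}{\sin(\pi/(\ell m))}.\tag{3.5}$$
However much relaxation improves $\gamma$, the gain in this sense grows at most linearly with the number of steps.

(e) *The role of singular vectors.* If $x$ and $w$ in the proof of Lemma 3 are replaced by right and left eigenvectors for a real eigenvalue, then $\Omega_0=\Omega_m$. This common value need not be zero, so Lemma 1 no longer applies. This is the point at which the argument distinguishes $c$ from $\gamma$.

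## 4 A formula for $c(\omega)$, and extremal systems

Here the blocks are single rows of unit length. Write $G=RR^T=I-L-L^T$, with $L$ strictly lower triangular, and put
$$Z=I-2L,\qquad a=\frac{2-\omega}\omega,\qquad W=a^2I+ZZ^T .$$
In terms of $a$, the Poisson kernel is
$$\Phi(1-\omega,\vartheta)=\frac{a}{a^2\sin^2\frac\vartheta2+\cos^2\frac\vartheta2}.\tag{4.1}$$
The next lemma is a version of known formulas for SSOR and for products of projections ([HW], [XZ]).

**Lemma 4.** *If $B=2aR^TW^{-1}R$, then $I-A(\omega)^TA(\omega)=2B(I+B)^{-1}$.*

*Proof.* Write the steps of a homogeneous sweep as $x_j=x_{j-1}-y_jr_j$. Then $y=\omega(Rx_0+Ly)$. Hence $A=I-2R^TM^{-1}R$, where $M=aI+Z$ (compare [EKL, Section 6]). Since $M+M^T=2aI+2G$,
$$I-A^TA=4aR^T(MM^T)^{-1}R,\qquad MM^T=W+2aRR^T .$$
Now use the identity $(W+2aRR^T)W^{-1}R=R(I+B)$. □

If $R$ is square and nonsingular, then $(I-A^TA)^{-1}=\frac12(I+B^{-1})$. Taking the largest eigenvalue gives
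$$\frac1{d_1(\omega)}=\frac12+\max_{y\ne0}\frac{a\|y\|^2+a^{-1}\|Z^Ty\|^2}{4\,y^TGy}.\tag{4.2}$$

For $0<\varepsilon<1$, let $R_\varepsilon$ be an $m\times m$ matrix with unit rows and $r_i^Tr_j=1-\varepsilon$ for $i\ne j$. Its Gram matrix is the one used by Sun and Ye [SY] as a hard instance for cyclic coordinate descent. Both $R_\varepsilon$ and its reflected system are nonsingular.

**Theorem 2.** (i) *For each $m\ge2$, the system $R_\varepsilon$ satisfies*
$$\lim_{\varepsilon\to0}\frac{d_1(\omega)}{\varepsilon\,\varphi(1-\omega)}=4\sin^2\tfrac\theta2,\qquad\text{uniformly for }0<\omega<2.\tag{4.3}$$

(ii) *For $k=1$ and nonsingular $m\times m$ matrices, the following are best possible: the lower bound in (3.1) at every $\omega\in(0,2)$; the upper bound $\varphi(|1-\omega|)$ at every $\omega\in[\omega_-,\omega_+]$; the constant $1/\sin(\pi/m)$; and both constants in (3.4).*

(iii) *If $m\ge3$, every point of $(\omega_-,\omega_+)$ is the unique minimizer of $c$ for some nonsingular $m\times m$ matrix.*

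*Proof.* (i) Let $\mathbf 1$ be the vector of ones and $\Pi$ the orthogonal projector onto $\mathbf 1^\perp$. Here $G=(1-\varepsilon)\mathbf 1\mathbf 1^T+\varepsilon I$, so $H=(\varepsilon G^{-1})^{1/2}$ tends to $\Pi$. Also $Z$ tends to the lower triangular matrix $Z_0$ with ones on the diagonal and twos below it. By (4.2),
$$\frac{4\varepsilon}{d_1(\omega)}=2\varepsilon+\big\|H(aI+a^{-1}ZZ^T)H\big\|=a+a^{-1}\|Z_0^T\Pi\|^2+o(1)\,(a+a^{-1}),$$
where $o(1)$ is uniform in $a>0$.

The vectors $y\perp\mathbf 1$ are those of the form $y_j=\delta_j-\delta_{j-1}$ with $\delta_0=\delta_m=0$. For them,
$$(Z_0^Ty)_j=y_j+2\sum_{i>j}y_i=-(\delta_j+\delta_{j-1}).\tag{4.4}$$
Lemma 1 therefore gives $\|Z_0^T\Pi\|=\cot\frac\theta2$. Now (4.3) follows from (4.1).

(ii) The ratio $d_1(\omega)/d_1(1)$ tends to $\varphi(1-\omega)$ for $R_\varepsilon$. By Lemma 2, it tends to $\varphi(\omega-1)$ for the reflected system. This proves the assertions about (3.1).

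For the reflected system, the uniformity in (4.3) allows us to let $\omega\to0$ and use (3.3). We obtain
$$\tilde d_1(\omega)/\tilde\lambda_1\to4\cos^2\tfrac\theta2\ \varphi(\omega-1)\qquad(\varepsilon\to0).$$
The choices $\omega=1$ and $\omega=\omega_+$ give the two constants in (3.4).

(iii) For each $y\neq0$, the quotient in (4.2) is strictly convex in $\log a$ and tends to infinity at both ends. The maximum over $y$ is attained, so $1/d_1$ has the same properties. Hence $c$ has a unique minimizer $\omega^*(G)$.

When convex functions on $\mathbb R$ converge pointwise to a function with a unique minimizer, their minimizers converge to it. Thus $\omega^*$ is continuous on the convex set of positive definite matrices $G$ with unit diagonal, and its range is an interval.

The same fact, applied to $\varepsilon/d_1$, shows that $\omega^*\to\omega_-$ for $R_\varepsilon$. By Lemma 2, $\omega^*\to\omega_+$ for the reflected systems. The range therefore contains $(\omega_-,\omega_+)$. □

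*Remarks*

1. The Gram matrix of $R_\varepsilon$ is unchanged by permuting the rows. The gain $1/\sin(\pi/m)$ is therefore approached even if the unrelaxed method is given its best ordering.
2. The extremal families have $c(1)\to1$. We do not determine the best single-parameter bound for each prescribed value of $c(1)$.

*Example.* Two unknowns are also enough to approach the extremal ratios in (3.1). Let $r_j=(\cos\varepsilon h_j,\ \sin\varepsilon h_j)^T$, where $h\perp\mathbf 1$ and $h\ne0$. Denote the sine coefficients of the increments of $h$ by
$$\nu_l=\sqrt{2/m}\,\sum_{j=1}^{m-1}(h_{j+1}-h_j)\sin(jl\theta).$$
We claim that, for each fixed $\omega\in(0,2)$,
$$\lim_{\varepsilon\to0}\varepsilon^{-2}d_1(\omega)=\sum_{l=1}^{m-1}\nu_l^2\,\Phi(1-\omega,\,l\theta).\tag{4.5}$$

Indeed, the columns of $R$ are $\mathbf 1+O(\varepsilon^2)$ and $\varepsilon h+O(\varepsilon^3)$. Lemma 4 gives $d_1\sim2\det B/\operatorname{tr}B$. With $W_0=a^2I+Z_0Z_0^T$, the limit in (4.5) is therefore
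$$4a\Big(h^TW_0^{-1}h-\frac{(\mathbf 1^TW_0^{-1}h)^2}{\mathbf 1^TW_0^{-1}\mathbf 1}\Big)=4a\,h^TK^{-1}h,$$
where $K$ is the restriction of $\Pi W_0$ to $\mathbf 1^\perp$.

The vectors with components $\sqrt{2/m}\cos((j-\frac12)l\theta)$, for $1\le l<m$, form an orthonormal basis of $\mathbf 1^\perp$. By (4.4), $Z_0^T$ maps them to the orthonormal vectors with components $\sqrt{2/m}\sin((j-\frac12)l\theta)$, multiplied by $-\cot(l\theta/2)$. Thus they are eigenvectors of $K$, with eigenvalues $a^2+\cot^2(l\theta/2)$. The coordinates of $h$ in this basis are $-\nu_l/(2\sin(l\theta/2))$, and (4.1) gives (4.5).

Increments $\sin j\theta$ and $(-1)^j\sin j\theta$ produce the ratios $\varphi(1-\omega)$ and $\varphi(\omega-1)$, respectively.

Formula (4.5) also tests (3.5). Perform $\ell$ sweeps through two rows at a small angle, and regard them as one sweep through $N=2\ell$ rows. The increments are alternately $1$ and $-1$, so
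$$\sum\nu_l^2=N-1,\qquad \nu_{N-1}^2=\frac2N\cot^2\frac\pi{2N}.$$
At $\omega=1+\tan(\frac\pi4-\frac\pi{2N})$, the limiting gain is at least
$$\frac{2\cot^2(\pi/(2N))}{N(N-1)}\cdot\frac1{\sin(\pi/N)} .$$
The first factor tends to $8/\pi^2$. So the two-row example of [EKL] asymptotically realizes more than four fifths of the gain allowed by (3.5).

## 5 Row-dependent parameters

In [EKL, Section 5] each row has its own parameter, and $\gamma$ is reduced to zero for two rows whose acute angle exceeds $\pi/4$. We now determine what this freedom can do for the norm.

Let $Q_1,\dots,Q_m$ be symmetric matrices such that
$$\|Q_j\|\le1,\qquad Q_jz=z\quad\text{for }z\in\operatorname{Ker}P_j.\tag{5.1}$$
This includes $Q_j=I-\omega_jP_j$ with $0\le\omega_j\le2$. Let $c_Q$ be the norm of $Q_m\cdots Q_1$ on $V$. The proof below adds angles along an orbit, a familiar device for products of projections (compare [G]).

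**Theorem 3.** *Write $c(1)=\cos^{m-1}\psi$, with $0<\psi\le\pi/2$. Under (5.1),*
$$c_Q\ge\cos\big(\min\{(m-1)\psi,\ \pi/2\}\big),\tag{5.2}$$
$$1-c_Q^2\le(m-1)\big(1-c(1)^2\big).\tag{5.3}$$
*For single rows in $\mathbb R^2$ and parameters $\omega_j\in(0,2)$, the bound (5.2) is best possible whenever $(m-1)\psi\le\pi/2$, and the constant $m-1$ in (5.3) is best possible.*

*Proof.* Both bounds are trivial if $c(1)=0$. Otherwise choose a unit vector $x_0\in V$ with $\|A(1)x_0\|=c(1)$, and put
$$x_j=(I-P_j)x_{j-1},\qquad z_j=x_j/\|x_j\|\qquad(1\le j\le m).$$
For $j\ge2$, let $\psi_j$ be the angle between $z_{j-1}$ and $z_j$. Then $\cos\psi_j=\|x_j\|/\|x_{j-1}\|$, so $\prod_{j\ge2}\cos\psi_j\ge c(1)$. The concavity of $\log\cos$ gives
$$\psi_2+\dots+\psi_m\le(m-1)\psi .$$

Let $y_j=Q_j\cdots Q_1z_1$. By (5.1), $y_1=z_1$, $\|y_j\|\le1$, and $\langle y_j,z_j\rangle=\langle y_{j-1},z_j\rangle$. Append one coordinate to $y_{j-1}$ to make it a unit vector, and append zeros to $z_{j-1}$ and $z_j$. The triangle inequality on the sphere gives
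$$\arccos\langle y_j,z_j\rangle\le\arccos\langle y_{j-1},z_{j-1}\rangle+\psi_j .$$
Since $c_Q\ge\langle y_m,z_m\rangle$, we obtain (5.2).

Put $n=m-1$ and $\chi=\min\{\psi,\pi/(2n)\}$. Repeated use of the addition formula gives
$$\sin n\chi=\sin\chi\sum_{i=0}^{n-1}\cos^i\chi\,\cos\big((n-1-i)\chi\big).$$
By the Cauchy–Schwarz inequality,
$$\sin^2n\chi\le n(1-\cos^{2n}\chi)\le n(1-\cos^{2n}\psi).$$
Together with (5.2), this proves (5.3).

Finally, let $r_j=(\cos j\psi,\sin j\psi)^T$, with $(m-1)\psi\le\pi/2$. Then $c(1)=\cos^{m-1}\psi$. Take $\omega_1=\omega_m=1$ and let the other parameters tend to zero. In the limit, $c_Q=\cos((m-1)\psi)$. As $\psi\to0$, the ratio $(1-c_Q^2)/(1-c(1)^2)$ tends to $m-1$. □

Thus (1.2) remains true with two independent parameters in $(0,2)$. For general $m$, the extremal gains $m-1$ and $1/\sin(\pi/m)$ differ by a factor smaller than $\pi$.

## 6 Application to the symmetric SOR algorithm

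Let $C$ be symmetric positive definite and partitioned into $m\times m$ blocks, with block diagonal part $C_D$. Write $C=RR^T$, with $R$ square, and partition the rows of $R$ accordingly.

Relaxing the $j$th block of $Cy=f$ subtracts $\omega(R_jR_j^T)^{-1}R_jR^Te$ from the $j$th block of the error $e$. It therefore replaces $R^Te$ by $(I-\omega P_j)R^Te$. This is the usual correspondence between SOR and ART (see [EKL, Section 6]). A forward sweep followed by a backward sweep has the iteration matrix
$$S_\omega=R^{-T}A(\omega)^TA(\omega)R^T .$$
Its spectral radius is $\rho(S_\omega)=c(\omega)^2$. Sections 3 and 4 now give the following result.

**Theorem 4.** *Let $C$ be symmetric positive definite with $m\ge2$ diagonal blocks, and let $\lambda_1$ be the smallest eigenvalue of $C_D^{-1}C$. For $0<\omega<2$,*
$$1-\rho(S_\omega)\le\frac{1-\rho(S_1)}{\sin(\pi/m)},\qquad\quad 1-\rho(S_\omega)\le2\cot\Big(\frac\pi{2m}\Big)\lambda_1 .$$
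*Every optimal parameter satisfies (3.2). Both constants are best possible, and every parameter allowed by (3.2) is optimal for some $C$, already among matrices of order $m$.*

*Remarks*

(a) Point SSOR with an $m$-colour ordering is the case in which $C_D$ is diagonal. Whatever the order of the matrix, a relaxation parameter can enlarge the gap $1-\rho$ by at most $15.5\%$ with three colours, and by at most $41.5\%$ with four.

(b) For the five-point Dirichlet problem on the unit square with mesh width $h$, we have $\lambda_1=1-\cos\pi h$. Every $m$-colour ordering therefore satisfies
$$1-\rho(S_\omega)\le2\pi m h^2\qquad(0<\omega<2).$$
A gap of order $h$ thus requires at least of order $1/h$ colours, that is, sequential stages in a sweep. This order is attained. The natural ordering is equivalent to colouring by the $2/h-3$ grid diagonals, and it gives a gap of order $h$ for a suitable parameter [Y, Chapter 15].

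(c) The same number of colours is needed, in order of magnitude, if every unknown has its own parameter in $(0,2)$, used in both directions. Indeed, the rows of $R$ belonging to one colour are orthogonal, so the step for that colour satisfies (5.1). Then (5.3) and (3.4) bound the gap by $2\pi^2(m-1)h^2$.

## 7 Appendix

### The norm bounds in Hilbert space

Let $P_1,\dots,P_m$, with $m\ge2$, be orthogonal projectors in a real Hilbert space, not all zero. A complex space is covered by taking the real part of its inner product. Let $V$ be the orthogonal complement of $\bigcap\operatorname{Ker}P_j$, and define $c$ and $d_1=1-c^2$ as before. We do not assume that the sum of the ranges is closed, so $c(\omega)=1$ is possible.

**Theorem 1A.** *Assertions* (i) *and* (ii) *of Theorem 1 hold for $d_1$, with monotonicity in the non-strict sense. Hence, for $0<\omega<2$,*
$$\varphi(-|1-\omega|)\,d_1(1)\le d_1(\omega)\le\frac{d_1(1)}{\sin(\pi/m)} .$$
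*The bounds (3.4) hold for $k=1$, with $\lambda_1$ the least point of the spectrum of $\sum P_j$ on $V$.*

*Proof.* The function $c$ is Lipschitz on $[0,2]$. Fix $\omega\in(0,2)$, $\omega\ne1$, at which it is differentiable. Then $c=c(\omega)>0$. Choose a sequence of unit vectors $x\in V$ for which $s=\|Ax\|\to c$, and put
$$w=Ax/s,\qquad \dot s=\langle A'(\omega)x,w\rangle .$$
After passing to a subsequence, $\dot s$ has a limit $\sigma$. For $\delta$ of either sign, the inequality $c(\omega+\delta)\ge\langle A(\omega+\delta)x,w\rangle$ gives
$$c(\omega+\delta)\ge c+\delta\sigma-O(\delta^2).$$
Thus $\sigma=c'(\omega)$.

Repeat the construction in Lemma 3, with the exterior products regarded as Hilbert–Schmidt operators. Equations (2.3) and (2.6) remain exact, and $\Omega_m=0$. Since $\|A^*w\|\ge s$, both sums in (2.4) are at most $(1-s^2)/(1-t^2)$. Also
$$\|\Omega_0\|^2=\|A^*w\|^2-s^2\le c^2-s^2\to0 .$$
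The $\Omega_j$ are bounded, so replacing $\Omega_0$ by zero in Lemma 1 introduces an error $o(1)$. Hence (2.7) holds with such an error. The estimates following (2.7) give, in the limit,
$$cc'\le\mu(t)\,\frac{1-c^2}{1-t^2}\quad(t\le\tau),\qquad\qquad cc'\le0\quad(t\ge\tau).$$

These inequalities hold almost everywhere. By (2.2) and absolute continuity, they imply (i).

The identity $U_m^*A(\omega)=\tilde A(2-\omega)$ of Lemma 2 remains valid. By induction on $j$, the first $j$ projectors of the original and reflected families have the same common kernel, so the two families have the same space $V$. This gives (ii). The stated bounds follow as in Section 3. □
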